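# THE EXACT COST OF PRESERVING TOKEN IDENTITY THROUGH ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An induction head placed above other layers needs to know which input tokens were equal. For a finite dictionary fixed in advance, almost all weights keep this information. We fix the weights first and ask how many extra coordinates per token make it recoverable for every dictionary. The extra coordinates may be computed by any continuous permutation-equivariant map.

For one residual head with query–key matrix $A$ and value matrix $V$, on tokens of norm at most $\rho$, the answer is the number of eigenvalues of the symmetric part of $AV$ below $-1/\rho^2$. For standard multi-head attention of width $d$, with an even number of heads not exceeding the head dimension, the answer for almost all weights is exactly $d/2$ after one layer and exactly $d$ after two or more. Thus, after two layers, recording which tokens are equal takes as many coordinates as copying the tokens. We also classify the networks of any depth that need no extra coordinate, and show that recognizing them is coNP-hard.

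## 1 INTRODUCTION

An induction head finds earlier occurrences of the last token and returns what followed them (Elhage et al., 2021; Olsson et al., 2022). In a deep network it works on hidden states, so it relies on the lower layers to keep track of which tokens are equal.

The paper *Induction Head Implementation Across Diverse Transformer Weight Constructions*, cited below as IHI, builds its latent space induction head on this observation. The proof of its Theorem 3.4 meets a difficulty: attention may cancel the difference between two tokens carried by the skip connection. IHI detects such cancellations with $n$ additional rows that record the attention pattern, where $n$ is the sequence length. Its results assume a finite dictionary.

We ask when this cancellation happens, and how many additional rows are needed to detect it. The answer is independent of $n$, and in the main cases we find it exactly.

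> One generic multi-head layer needs half a copy of each token to preserve token identity. Two layers need a whole copy.

**Contributions.**

- We compute the number of rows for every single residual head and every bound on the token norm (Theorem 3.1).
- We compute it for almost every multi-head attention network of standard shape (Theorem 3.2). The lower bounds hold however much computation is spent on the additional rows.
- We characterize the networks that need no additional row, for arbitrary weights, depth and ReLU feed-forward layers (Theorem 3.3).

### RELATED WORKS

**Injectivity.** Madden et al. (2024), Sutter et al. (2025) and Nikolaou et al. (2025) prove injectivity of attention models on finite or countable input sets. As in IHI, the inputs are fixed before the weights. For continuous inputs, Kim et al. (2021) and Vuckovic et al. (2021) make residual attention invertible by contraction. This is sufficient for preserving identity. Our conditions are necessary as well as sufficient, and we measure the loss when they fail.

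**Collapse.** Furuya et al. (2025) study the property that equal tokens have equal outputs. We study its converse. Dong et al. (2021) and Konda (2026) analyze the collapse of all tokens in attention without skip connections. The collisions studied here occur with skip connections. Jaiswal et al. (2026) report nearly equal hidden states for distinct tokens in trained models.

**Borrowed ideas.** Attention is the gradient of a log-sum-exp function whose Hessian is a covariance (Ramsauer et al., 2021). The link between injectivity and $P_0$-matrices comes from circuit theory (Sandberg & Willson, 1969). Antipodal lower bounds for continuous encoders appear in DeVore et al. (1989), and He & Yu (2026) apply them to the compression of attention states. Our antipodal pairs must also be exact collisions of a given network, and constructing them is the main work.

## 2 PRELIMINARIES AND PROBLEM SETUP

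**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{sym}M=(M+M^\top)/2$. A sequence $X=[x_1,\dots,x_n]$ has its tokens in a set $\Omega\subseteq\mathbb R^d$.

**Indicator of Identity.** Let $D_n=\{i<n:x_i=x_n\}$. Following IHI, put
$$\mathrm{ID}(X)=(0,\mathbb 1_{x_1=x_n},\dots,\mathbb 1_{x_{n-1}=x_n})^\top .$$
When $D_n\ne\emptyset$, the induction head $\mathrm{IND}(X)$ is the average of $x_{i+1}$ over $i\in D_n$. The latent induction head of a network $F$ is the average of $F(X)_{i+1}$ over the same set.

**Self-Attention Mechanism.** A *context* is a finitely supported positive measure $\mu$ on $\mathbb R^d$. Its *tilt* by $u$ is the probability measure proportional to $e^{\langle y,u\rangle}\mu(dy)$, and $m_\mu(u)$ is the mean of that tilt. A residual attention layer acts on a token by
$$x\mapsto x+\sum_{h=1}^H V_h\,m_\mu(A_hx). \tag{2.1}$$
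Here $A_h$ and $V_h$ are the matrices $W_K^\top W_Q$ and $W_OW_V$ of head $h$. We combine heads with the same $A_h$ by adding their value matrices.

A *network* composes such layers with token-wise maps $\mathbb R^d\to\mathbb R^d$ that are continuous and piecewise affine with finitely many pieces. The latter include ReLU feed-forward layers. Each layer also moves the atoms of the context. We write $F_\mu$ for the resulting map on tokens. On a sequence, $F(X)_i=F_\mu(x_i)$ with $\mu=\sum_j\delta_{x_j}$.

**Definition 2.1** (Identity Cost). A *side channel* of width $k$ is a family of continuous maps $E:\Omega^n\to\mathbb R^{k\times n}$, one for each $n$, that commute with permutations of the columns. The *identity cost* $\mathrm{cost}_\Omega(F)$ is the least width of a side channel such that $\mathrm{ID}(X)$ is a function of $(F(X),E(X))$ for all $n$. We omit $\Omega$ when it is $\mathbb R^d$.

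The choice $E(X)=X$ shows that the cost is at most $d$.

**Remark 2.1** (Positions). The decoder is arbitrary and sees the order of the columns. The maps $F$ and $E$ treat positions alike, so equal tokens receive equal columns. IHI obtains this last property by averaging positional encodings over equal tokens. Equivariance excludes a channel that singles out the last position and writes $|x_i-x_n|$, which would perform the matching itself.

**Remark 2.2** (Induction Heads). The pair $(\mathrm{ID}(X),F(X))$ determines the latent induction head, so our upper bounds apply to it. Each lower bound produces two sequences with the same $(F,E)$ and different $\mathrm{IND}$ (Lemma A.1).

## 3 METHOD

We treat one head, then generic multi-head networks, then arbitrary networks.

### 3.1 IDENTITY COST OF A SINGLE HEAD

**Theorem 3.1** (Single Head). Let $F$ be one layer (2.1) with one head $(A,V)$, and let $\rho\in(0,\infty]$. Let $\nu$ be the number of negative eigenvalues, with multiplicity, of
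$$S=\rho^{-2}I+\operatorname{sym}(AV).$$

1. On $\Omega=\{|x|\le\rho\}$, the identity cost is $\nu$. It is attained by adding $\nu$ rows to the value matrix.
2. If $S$ is invertible, this side channel satisfies
$$|x_i-x_j|\le C\big(|F(X)_i-F(X)_j|+|E(X)_i-E(X)_j|\big),$$
where $C$ depends only on $A$, $V$ and $\rho$.
3. On $\Omega=\{|x|=\rho\}$ with $\rho<\infty$, the cost is $\nu$ if $\nu<d$. If $\nu=d$, it is $d-1$ or $d$.

Part 2 gives a separation independent of the sequence length. Part 3 covers the equal-norm tokens of IHI.

*Proof Sketch.* If two tokens collide, the difference $z$ of their attention means satisfies $z^\top Sz<0$. The projection of $z$ on the negative eigenspace therefore detects the collision. Conversely, every unit vector of that eigenspace gives a collision, and negating the vector exchanges the two tokens. An antipodal argument then defeats every narrower channel. See Appendix A.2. □

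### 3.2 IDENTITY COST OF MULTI-HEAD NETWORKS

A *standard layer* has $H$ heads of dimension $r$ and width $d=Hr$, with
$$A_h=K_h^\top Q_h,\qquad V_h=O_hU_h,\qquad K_h,Q_h,U_h\in\mathbb R^{r\times d},\quad O_h\in\mathbb R^{d\times r}.$$

**Theorem 3.2** (Half a Token, Then a Whole Token). Let $r\ge H\ge2$, and let $F$ consist of $L$ standard layers. For Lebesgue-almost all weights:

1. If $L=1$, then $\lceil d/2\rceil\le\mathrm{cost}(F)\le\lceil H/2\rceil r$. In particular, $\mathrm{cost}(F)=d/2$ when $H$ is even.
2. If $L\ge2$, then $\mathrm{cost}(F)=d$.

For example, with $12$ heads of dimension $64$, the cost is $384$ after one layer and $768$ after two.

*Proof Sketch.* For one layer, it suffices to store half of the queries. The lower bounds take three steps.

- **Step 1.** Each head acts on the difference of two tokens through an $r\times r$ matrix, its *gain*. A suitable context sets all gains in both layers independently.
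- **Step 2.** A head cannot act on a difference that its query does not see. On a high-dimensional sphere of differences, such blind spots are unavoidable. We use polynomial interpolation to keep too many of them from coinciding.
- **Step 3.** An antipodal argument finds an exact collision that the side channel also misses.

See Appendix A.3. □

**Remark 3.1** (Finite Dictionaries). The colliding sequences use at most $4d+3$ distinct tokens. These tokens depend on the weights, so there is no conflict with generic injectivity on a fixed dictionary. The collisions also limit stability. Rounding them to increasingly fine dictionaries gives sequences with different $\mathrm{ID}$ whose outputs approach each other, while the two confused tokens stay a fixed distance apart.

### 3.3 NETWORKS THAT PRESERVE IDENTITY AT NO COST

**Definition 3.1** (Cancellation). A layer (2.1) *cancels* if there are $w\neq0$ and $z_1,\dots,z_H$ such that
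$$w+\sum_hV_hz_h=0,\qquad\text{and for each }h,\quad z_h=0\ \text{ or }\ \langle z_h,A_hw\rangle>0 .$$

**Theorem 3.3** (Classification). A network has identity cost zero if and only if all its token-wise layers are injective and none of its attention layers cancels.

The criterion involves no exponentials or sequence lengths, and it is checked one layer at a time.

*Proof Sketch.* Consider the first layer that fails the criterion. Many copies of one token make the preceding layers act almost independently of the remaining context. We can therefore deliver a chosen context and a chosen pair of tokens to the failing layer. See Appendix A.4. □

**Corollary 3.3.1** (Full-Rank Heads). Suppose all $A_h$ and $V_h$ in a layer are invertible. The layer has cost zero if and only if $A_h=c_hV_h^\top B$ for some $c_h>0$ and one matrix $B$ with $\operatorname{sym}B\succeq0$. In that case it is the preconditioned gradient step
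$$x\mapsto x+B^{-\top}\nabla_x\sum_h c_h^{-1}\log\int e^{\langle y,A_hx\rangle}\mu(dy).$$

**Corollary 3.3.2** (Hardness). Deciding whether one attention layer with integer weights has cost zero is coNP-hard, even for heads of dimension one.

## 4 A WORKED EXAMPLE

Take $d=1$, $A=\ln2$ and $V=-37/42$, and consider
$$X=(1,2,-1,-2,-1,1),\qquad \tilde X=(-1,2,1,-2,-1,1).$$
The attention means are $\pm42/37$ at the tokens $\pm1$, and $\pm210/131$ at the tokens $\pm2$. Hence
$$F(X)=F(\tilde X)=\left(0,\tfrac{77}{131},0,-\tfrac{77}{131},0,0\right).$$
Yet $\mathrm{IND}(X)=2$ and $\mathrm{IND}(\tilde X)=-2$, and the latent induction heads also have opposite signs. One extra row holding the attention mean separates the two sequences, in agreement with $\nu=1$ at $\rho=\infty$.

## 5 CONCLUSION

We determined when residual attention preserves token identity for every dictionary, and how many coordinates restore it for single heads and generic standard networks.

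**Key Insights.** For one head, the spectrum of $\operatorname{sym}(AV)$ decides the cost. For full-rank heads, cost zero forces a gradient structure. For generic standard heads, two layers already have the largest possible cost.

**Limitations.** The results concern worst-case inputs and unmasked attention without normalization layers. The lower bounds in Theorems 3.2 and 3.3 use large tokens and very long sequences. Theorem 3.2 has no feed-forward layers and assumes $r\ge H$. Gaps remain for one layer with odd $H$, and for the sphere when $\nu=d$. We ran no experiments.

**Future Directions.** It remains to find the multi-head cost at a prescribed norm and length, and to estimate it in trained models.

## REFERENCES

IHI. Induction head implementation across diverse transformer weight constructions. Anonymous manuscript.

R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

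Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. ICML, 2021.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

M. Fiedler, V. Pták. Some generalizations of positive definiteness and monotonicity. *Numer. Math.* 9, 1966.

T. Furuya, M. V. de Hoop, M. Lassas. Transformers through the lens of support-preserving maps between measures. arXiv:2509.25611, 2025.

J. He, D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

A. Jaiswal et al. TIDE: Every layer knows the token beneath the context. arXiv:2605.06216, 2026.

H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.

P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.

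L. Madden, C. Fox, C. Thrampoulidis. Next-token prediction capacity: General upper bounds and a lower bound for transformers. arXiv:2405.13718, 2024.

G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.

I. W. Sandberg, A. N. Willson. Some theorems on properties of DC equations of nonlinear networks. *Bell Syst. Tech. J.* 48, 1969.

D. Sutter et al. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? arXiv:2507.08802, 2025.

P. Tseng. Co-NP-completeness of some matrix classification problems. *Math. Program.* 88, 2000.

J. Vuckovic, A. Baratin, R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

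### A.1 AUXILIARY LEMMAS

**Lemma A.1** (Collisions Hide Identity). If $(F,E)$ never gives distinct tokens of a sequence the same column, then it determines $\mathrm{ID}$. If it gives $x\ne x'$ the same column in a sequence containing each at least three times, then it determines neither $\mathrm{ID}$ nor $\mathrm{IND}$.

*Proof.* By equivariance, equal tokens receive equal columns. This proves the first claim.

For the second, arrange the sequence as $(x,x',x',x,\dots,x)$ and exchange positions 1 and 3. The value of $(F,E)$ is unchanged. In $D_n$, the index 1 is replaced by 3. So $\mathrm{ID}$ changes, and $\mathrm{IND}$ changes by $(x-x')/|D_n|$. □

**From contexts to sequences.** Given a context $\mu$ and two *probes* $x,x'$, take $\lceil M\alpha\rceil$ copies of each atom of mass $\alpha$, and three copies of each probe. All hidden states, tilted means and tilted covariances are continuous in the atoms and their normalized masses, including at mass zero. As $M\to\infty$, they therefore converge to those computed in the context $\mu$. The convergence is uniform when atoms and probes range over compact sets.

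**Lemma A.2** (Differences of Attention Means). Let $z=m_\mu(u)-m_\mu(u')$. Then $z=\Sigma(u-u')$, where $\Sigma$ is the average covariance of the tilts along the segment from $u'$ to $u$. If $z\ne0$ and all atoms have norm at most $\rho\in(0,\infty]$, then
$$\langle z,u-u'\rangle>\rho^{-2}|z|^2 .$$

*Proof.* The derivative of $m_\mu$ is the covariance of the tilt, which gives the formula. The case $\rho=\infty$ follows from $\Sigma\succeq0$.

For finite $\rho$ we have $0\preceq\Sigma\preceq\rho^2I$, so $\rho^2\Sigma-\Sigma^2\succeq0$. This gives the weak inequality, and equality forces $\Sigma z=\rho^2z$. In that case $\langle y,z/|z|\rangle$ has variance $\rho^2$, and hence mean zero, under every tilt on the segment. Comparing the two endpoints gives $|z|=0$, a contradiction. □

The next lemma follows from the usual mod 2 proof of the Borsuk–Ulam theorem.

**Lemma A.3** (Antipodal Zeros). Let $\mathcal B\subset\mathbb R^m$ be the closed ball of radius $\beta$ about $0$, and let $\sigma\in\{1,-1\}$. Let $(\phi,\psi):S^{k-1}\times\mathcal B\to\mathbb R^{k-1}\times\mathbb R^m$ be continuous, with
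$$\phi(-e,\sigma\theta)=-\phi(e,\theta),\qquad\psi(-e,\sigma\theta)=\sigma\psi(e,\theta),\qquad|\psi(e,\theta)-\theta|<\beta .$$
Then $\phi$ and $\psi$ have a common zero.

*Proof.* The quotient by $(e,\theta)\sim(-e,\sigma\theta)$ is a compact manifold with boundary. The pair $(\phi,\psi)$ is a section of a vector bundle over it, of rank equal to its dimension. The number of zeros of a transverse section, modulo 2, is invariant under homotopies with no zero on the boundary (Hirsch, 1976, Chapter 5).

The straight homotopy to the section $((e_1,\dots,e_{k-1}),\theta)$ has no zero on the boundary. That section has exactly one zero in the quotient, and it is transverse. Hence $(\phi,\psi)$ has a zero. □

**Lemma A.4** (A Private Context for Each Head). Let $(A_g)$ be finitely many distinct nonzero matrices, and let $b>0$. There are vectors $t$ and $o_g$ with the following property.

Fix vectors $s_g$ and put $c_g=Rt+s_g$. Let $\lambda_g=\sum_a\pi_{g,a}\delta_{\eta_{g,a}}$ be probability measures with fixed positive weights and $|\eta_{g,a}|\le b$. Let $\mu_R$ have an atom of mass $1$ at the origin, and an atom at each $o_g+\eta_{g,a}$ of mass
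$$\pi_{g,a}\exp\!\Big(\tfrac R2\langle o_g,A_gt\rangle-\langle o_g+\eta_{g,a},A_gc_g\rangle\Big). \tag{A.1}$$
As $R\to\infty$, uniformly in the $\eta_{g,a}$ and in bounded $\xi$:

1. Every mass (A.1) is $O(e^{-R})$.
2. The tilt of $\mu_R$ by $A_g(c_g+\xi)$ converges to the tilt of $\lambda_g$ by $A_g\xi$, translated by $o_g$. Its mean and covariance converge as well, even if all atoms are first moved by $O(e^{-R})$.

*Proof.* Choose $t$ so that the vectors $u_g=A_gt$ are distinct and nonzero. Choose $\kappa$ so that $\kappa s^2/2-bs\ge1$ whenever $s=|u_g|$, or $s=|u_g-u_h|$ with $g\neq h$. Put $o_g=\kappa u_g$.

The logarithm of (A.1) is
$$-R\big(\kappa|u_g|^2/2+\langle\eta_{g,a},u_g\rangle\big)+O(1)\le-R+O(1),$$
which proves part 1.

Now tilt by $A_h(c_h+\xi)$, and subtract $R\kappa|u_h|^2/2$ from every log-weight. The origin gets at most $-R$. An atom of a group $g\ne h$ gets
$$-R\big(\kappa|u_h-u_g|^2/2-\langle\eta_{g,a},u_h-u_g\rangle\big)+O(1)\le-R+O(1).$$
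An atom of group $h$ gets exactly $\log\pi_{h,a}+\langle o_h+\eta_{h,a},A_h\xi\rangle$. Moving the atoms changes the log-weights by $O(Re^{-R})$. All atoms are bounded, so part 2 follows. □

### A.2 PROOF OF THE RESULT IN SECTION 3.1

*Proof of Theorem 3.1.* Let $N$ be the span of the eigenvectors of $S$ with negative eigenvalues, and let $\Pi$ be the orthogonal projection onto $N$.

**Upper bound.** Put $E(X)_i=\Pi m_\mu(Ax_i)$, written in an orthonormal basis of $N$. For two tokens let
$$w=x_i-x_j,\qquad z=m_\mu(Ax_i)-m_\mu(Ax_j),\qquad y=w+Vz .$$
Thus $y$ is the difference of their outputs. By Lemma A.2,
$$z=0\quad\text{or}\quad z^\top Sz<\langle z,Ay\rangle. \tag{A.2}$$
If $y=0$ and $\Pi z=0$, then $z^\top Sz\ge0$, so $z=0$ and $w=0$. By Lemma A.1, the cost is at most $\nu$ on both the ball and the sphere.

If $S$ is invertible, let $\gamma$ be its smallest absolute eigenvalue. Then
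$$z^\top Sz\ge\gamma|z|^2-(\gamma+\|S\|)\,|\Pi z|\,|z|.$$
With (A.2), this gives $\gamma|z|\le\|A\||y|+(\gamma+\|S\|)|\Pi z|$. Since $|w|\le|y|+\|V\||z|$, part 2 follows.

**Lower bound on the ball.** Assume $\nu\ge1$. We may take $\rho$ finite, since $\nu$ is the same for $\rho=\infty$ and for all large $\rho$.

For a unit vector $e\in N$ and $\theta\in\mathbb R^d$ with $|\theta|\le\beta$, put
$$w=-sVe+\theta,\qquad\zeta=\langle e,Aw\rangle .$$
We have $-e^\top AVe>\rho^{-2}$ on the unit sphere of $N$. Choose $s>0$ small, and then $\beta>0$ small. By compactness, all $(e,\theta)$ then satisfy
$$0<|w|<\rho,\qquad 2\rho\tanh(\rho\zeta/2)>s.$$
So there is a unique $a\in(0,\rho)$ with $2a\tanh(a\zeta/2)=s$. It is continuous in $(e,\theta)$ and unchanged when $(e,\theta)$ is negated.

Use the context $\delta_{ae}+\delta_{-ae}$ and the probes $\pm w/2$. Their attention means differ by $2a\tanh(a\zeta/2)\,e=se$. Their outputs therefore differ by $w+sVe=\theta$.

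Pass to sequences, with $M$ so large that the actual output difference $\psi(e,\theta)$ is always at distance less than $\beta$ from $\theta$. Let $E$ have width less than $\nu$. Let $\phi(e,\theta)$ be the difference of its columns at the two probes, padded with zeros to lie in $\mathbb R^{\nu-1}$. Negating $(e,\theta)$ permutes the sequence and exchanges the probes, so $\phi$ and $\psi$ are odd. Lemma A.3 with $\sigma=-1$ gives a collision of $(F,E)$, and Lemma A.1 gives the lower bound.

**Lower bound on the sphere.** Suppose $\nu<d$, and choose unit vectors $e_0\perp N$ and $c_0\perp VN$. For small $\beta$, the vector $w$ is never parallel to $c_0$. Let $c$ be the projection of $c_0$ onto $w^\perp$, rescaled to length $(\rho^2-|w|^2/4)^{1/2}$. Then $c$ is even in $w$, and the probes $c\pm w/2$ have norm $\rho$.

Define an arc on the sphere by
$$\Gamma(\tau)=\tau ae+(\rho^2-\tau^2a^2)^{1/2}e_0,\qquad-1\le\tau\le1 .$$
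Give its endpoints $\Gamma(\pm1)$ the probabilities $\pi_\pm\propto\exp(\mp a\langle e,Ac\rangle)$. In this context the attention means of the probes again differ by $se$.

To obtain sequences that vary continuously, use the $M$ tokens $\Gamma(\tau_i)$, where $\tau_i$ is $2M\pi_+-2i+1$ clipped to $[-1,1]$. At most one of them is not an endpoint, and their empirical measure converges uniformly to the chosen context. Negating $(e,\theta)$ reverses their order. Add three copies of each probe and apply Lemma A.3 as before.

If $\nu=d$, use this argument on a subspace of $N$ of dimension $d-1$. □

### A.3 PROOF OF THE RESULT IN SECTION 3.2

A collision persists through later layers, so we may assume $L\in\{1,2\}$. Let $g$ range over the heads of all $L$ layers. After removing a null set of weights:

- the $A_g$ are distinct and nonzero;
- each stacked matrix $(K_g;U_g)$ has rank $2r$;
- in each layer, $Q=(Q_1;\dots;Q_H)$ and $O=[O_1,\dots,O_H]$ are invertible.

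Write $P=O^{-1}=(P_1;\dots;P_H)$ in blocks of $r$ rows, so that $\sum_hO_hP_h=I$. Inversion preserves null sets, so we may treat $P$ as the weight in place of $O$.

Follow two tokens through the network. By Lemma A.2, each layer changes their difference by
$$w\mapsto w+\sum_{g\text{ in the layer}}O_gT_gQ_gw,\qquad T_g=U_g\Sigma_gK_g^\top. \tag{A.3}$$
We call $T=(T_g)$ the *gains*. They are unchanged when the two tokens are exchanged.

**Lemma A.5** (Prescribing the Gains). For every $\beta>0$ there are $\delta>0$, $c\in\mathbb R^d$ and sequences $Y(\theta)$ of a fixed length, continuous in $\theta=(\theta_g)$, with the following property. Whenever $|\theta|\le\beta$ and $|w|\le\delta$, append three copies each of $c\pm w/2$ to $Y(\theta)$. Then the gains $T(\theta,w)$ of this pair satisfy $|T(\theta,w)-\theta|\le1$.

*Proof.* Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Using a fixed right inverse of $(K_g;U_g)$, choose $\eta_{g,i}$ with
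$$K_g\eta_{g,i}=\sqrt r\,e_i,\qquad U_g\eta_{g,i}=\sqrt r\,\theta_ge_i .$$
Let $\lambda_g$ be uniform on the $2r$ points $\pm\eta_{g,i}$. It has mean zero, and $U_g\operatorname{Cov}(\lambda_g)K_g^\top=\theta_g$.

Apply Lemma A.4 to all heads together. Take $s_g=0$ in layer 1 and $s_g=\sum_{h\text{ in layer }1}V_ho_h$ in layer 2. The masses (A.1) depend on $\eta_{g,i}$ only through $K_g\eta_{g,i}$, so they do not depend on $\theta$.

Consider a probe at $c=Rt$. In layer 1, the tilt seen by head $g$ has mean $o_g+o(1)$ and covariance $\operatorname{Cov}(\lambda_g)+o(1)$. The probe therefore enters layer 2 within $o(1)$ of that layer's point $c_g$.

The atoms of the context have bounded queries, so they put weight $1-O(e^{-R})$ on the origin. Layer 1 thus moves them by only $O(e^{-R})$. Hence Lemma A.4 gives the covariances $\operatorname{Cov}(\lambda_g)+o(1)$ in layer 2 as well.

At $w=0$, the gains therefore converge to $\theta$ uniformly. Fix $R$ so that the error is below $1/3$. Pass to sequences so that it is below $2/3$. Finally, choose $\delta$ by uniform continuity. □

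We next reduce the lower bound to linear algebra. A *trajectory* is a tuple $\omega=(w_1,\dots,w_L)$ of vectors in $\mathbb R^d$, with the convention $w_{L+1}=0$. It lists the differences entering the layers. For a head $g$ in layer $\ell$, put
$$q_g(\omega)=Q_gw_\ell,\qquad v_g(\omega)=P_g(w_{\ell+1}-w_\ell).$$
If $T_gq_g=v_g$ for all $g$, then (A.3) follows $\omega$ and ends at zero.

A nonzero trajectory *fits* an array $p=(p_g)$ of vectors in $\mathbb R^r$ if, for every $g$,
$$\langle q_g,p_g\rangle>0\qquad\text{or}\qquad q_g=v_g=0 .$$

**Lemma A.6** (From Trajectories to Collisions). Let $W$ be a $k$-dimensional space of arrays. If every nonzero $p\in W$ is fitted by some trajectory, then $\mathrm{cost}(F)\ge k$.

*Proof.* A trajectory that fits $p$ fits all nearby arrays, and its negative fits $-p$. Choose finitely many trajectories $\omega_i$ and a partition of unity $(\chi_i)$ on the unit sphere of $W$, such that $\omega_i$ fits every point of the compact support of $\chi_i$. Define the continuous odd map
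$$\omega(p)=\sum_i\big(\chi_i(p)-\chi_i(-p)\big)\,\omega_i .$$
This is a positive combination of trajectories that fit $p$. Each has $\sum_g\langle q_g,p_g\rangle>0$, so $\omega(p)\ne0$. By compactness, each also satisfies $|v_g|\le C\langle q_g,p_g\rangle$ for one constant $C$. Summing gives
$$|v_g(\omega(p))|\le C\,|q_g(\omega(p))|. \tag{A.4}$$
In particular $w_1(p)\neq0$, since otherwise (A.4) would force $\omega(p)=0$.

For $\varepsilon>0$, define the even continuous gains
$$T_g^\varepsilon(p)=\frac{v_gq_g^\top}{|q_g|^2+\varepsilon^2},$$
with $q_g$ and $v_g$ evaluated at $\omega(p)$. By (A.4), $|T^\varepsilon_g|\le C$ and $|T_g^\varepsilon q_g-v_g|\le C\varepsilon$. With these gains, (A.3) sends $w_1(p)$ to a final difference of size $O(\varepsilon)$.

Apply Lemma A.5 with $\beta=C\sqrt{LH}+2$. Rescaling $\omega$ does not change $C$, so we may assume $|w_1(p)|\le\delta$. Let $E$ have width less than $k$. On the sequence with parameters $(\theta,w_1(p))$, let $\phi(p,\theta)$ be the difference of the columns of $E$ at the probes, padded to lie in $\mathbb R^{k-1}$. Put
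$$\psi(p,\theta)=T(\theta,w_1(p))-T^\varepsilon(p).$$
Negating $p$ exchanges the probes, so $\phi$ is odd in $p$ and $\psi$ is even in $p$. Also $|\psi-\theta|<\beta$. Lemma A.3 with $\sigma=1$ gives a common zero. At that zero, the side channel agrees on the probes and their outputs differ by $O(\varepsilon)$.

The family of sequences does not depend on $\varepsilon$, and its parameter set is compact. Let $\varepsilon\to0$ along a subsequence on which these zeros converge. The limit is an exact collision of $(F,E)$, and its probes are distinct because $w_1(p)\ne0$. Apply Lemma A.1. □

It remains to choose $W$. From now on $k=\lceil d/2\rceil$. For a real polynomial $f$, let $p(f)$ be its values at $d$ fixed distinct nodes, divided into $H$ blocks of length $r$.

We use the following dimension count twice. Suppose that each point of a semialgebraic set of dimension less than $m$ imposes $m$ independent linear equations on the weights, with semialgebraic coefficients. Then the weights satisfying at least one of these systems form a null set. Indeed, they are the projection of a semialgebraic set of dimension smaller than that of the weight space.

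**Lemma A.7** (One Layer). For almost all $(Q,P)$, the following holds for every nonzero $f$ of degree less than $k$. Put $p=p(f)$ and $Z=\{h:p_h=0\}$. Then the system
$$Q_hw=0,\quad P_hw=0\quad(h\in Z),\qquad\langle Q_hw,p_h\rangle=1\quad(h\notin Z) \tag{A.5}$$
has linearly independent rows, and is therefore solvable.

*Proof.* Fix $Z$ and let $j=|Z|$. A nonzero $f$ has at most $k-1<d/2$ zeros, so $2j\le H-1$. The polynomials vanishing on these blocks form a space of dimension $k-jr$. The system has $m=2jr+H-j$ rows.

Fix $f$ and the coefficients of a nontrivial relation among the rows. The relation is then a set of $d$ independent linear equations on $(Q,P)$. After normalizing $f$ and the coefficients, these choices range over a set of dimension at most
$$(k-jr-1)+(m-1)=k+j(r-1)+H-2\le d-1+\frac{H-r}2<d .$$
The dimension count applies, and there are finitely many sets $Z$. □

For two layers, mark the objects of layer 2 with a prime. For $f$ of degree less than $d$, let $p(f)$ be the values of $f$ at $1,\dots,d$. Let $p'(f)$ be the values of the derivative $f^{(k)}$ at $d+1,\dots,2d$.

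**Lemma A.8** (Two Layers). For almost all weights and every nonzero $f$ of degree less than $d$, some trajectory fits $(p(f),p'(f))$.

*Proof.* Assume the conclusion of Lemma A.7 for both layers, each with its own nodes. If $f^{(k)}=0$, take $w_2=0$ and let $w_1$ solve (A.5).

Suppose $f^{(k)}\neq0$. Let $Z$ and $Z'$ be the sets of zero blocks of $p$ and $p'$, with sizes $j$ and $j'$. Since $\deg f^{(k)}<d-k$, we have $j'r<d-k$.

**Counting zero blocks.** Consider any polynomial $\tilde f$ of degree less than $d$ whose $k$-th derivative vanishes at the nodes of $Z'$. Suppose it has $d-j'r$ distinct zeros in $[1,d]$. By Rolle's theorem, $\tilde f^{(k)}$ has at least $d-j'r-k$ zeros in $[1,d]$, and hence at least $d-k$ zeros in total. So $\tilde f^{(k)}=0$. Then $\deg\tilde f<k<d-j'r$, and so $\tilde f=0$.

Applied to $f$, this shows that $j+j'\le H-1$. It also shows that, among the polynomials with these vanishing blocks, $d-(j+j')r$ further linear conditions leave only zero. These polynomials therefore form a space of dimension at most $d-(j+j')r$.

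**Solving for the trajectory.** A pair $(w_1,w_2)$ fits if it solves the following three systems:

- (a) $Q_hw_1=0$ for $h\in Z$, and $\langle Q_hw_1,p_h\rangle=1$ for $h\notin Z$.
- (b) The system (A.5) for $w_2$, with the data of layer 2.
- (c) $P_h(w_2-w_1)=0$ for $h\in Z$.

Let $M_1$ and $M_2$ be the coefficient matrices of (a) and (b). They have $m_1=jr+H-j$ and $m_2=2j'r+H-j'$ rows. The rows of $M_1$ are independent because $Q$ is invertible. The rows of $M_2$ are independent by Lemma A.7, since $\deg f^{(k)}<d-k\le k$.

Let $P_Z$ stack the $P_h$ with $h\in Z$. A nontrivial relation among all the rows has the form
$$M_1^\top\alpha_1=P_Z^\top\lambda,\qquad M_2^\top\alpha_2=-P_Z^\top\lambda. \tag{A.6}$$
The independence just noted forces $\lambda\ne0$. Then $P_Z^\top\lambda\neq0$, so $\alpha_1\neq0$ and $\alpha_2\ne0$.

For fixed $(f,\lambda,\alpha_1,\alpha_2)$, the left sides of (A.6) are surjective linear functions of $Q$ and of $(Q',P')$, respectively. Thus (A.6) imposes $2d$ independent linear equations on the weights. After normalizing $f$ and $(\lambda,\alpha_1,\alpha_2)$, these choices range over a set of dimension at most
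$$\begin{aligned}\big(d-(j+j')r-1\big)+\big(jr+m_1+m_2-1\big)&=d+(j+j')(r-1)+2H-2\\&\le2d+H-r-1<2d .\end{aligned}$$
For almost all weights, no relation exists for any $f$. Hence (a), (b) and (c) have a common solution. □

*Proof of Theorem 3.2.* For $L=1$, a solution of (A.5) fits $p(f)$. Apply Lemma A.6 to the space $\{p(f):\deg f<k\}$, which has dimension $\lceil d/2\rceil$. For $L=2$, use Lemma A.8 and the space $\{(p(f),p'(f)):\deg f<d\}$, which has dimension $d$. This proves both lower bounds.

The upper bound $d$ always holds. For one layer, let the side channel store $Q_hx$ for $h\le\lceil H/2\rceil$. Suppose two tokens with difference $w$ collide. Then $w$ lies in the common kernel of these $Q_h$, so the corresponding heads give the two tokens equal outputs. By (A.3), $w$ also lies in the column span of the remaining $O_h$. Both subspaces have dimension $\lfloor H/2\rfloor r\le d/2$, so they meet only at zero for almost all weights. Thus $w=0$. □

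### A.4 PROOFS OF RESULTS IN SECTION 3.3

*Proof of Theorem 3.3.* Call a layer *good* if it meets the stated criterion. By Lemma A.2, a collision in an attention layer is a cancellation. So a good layer is injective on tokens in every context. If all layers are good, the cost is zero by Lemma A.1.

The token map of a good layer is also proper. For attention, it is the identity plus a bounded map. For an injective piecewise affine map, each full-dimensional piece has an invertible linear part. A proper continuous injection $\mathbb R^d\to\mathbb R^d$ is closed, and it is open by invariance of domain. It is therefore a homeomorphism.

Now suppose some layer is not good, and let $G$ be the part of the network before the first such layer. Then $G_\mu$ is a homeomorphism for every $\mu$. It suffices to produce a collision at the failing layer.

**Case 1: the layer is token-wise.** It identifies two points $y\ne y'$. Fix any context $\mu$. Use the probes $G_\mu^{-1}(y+\xi)$ and $G_\mu^{-1}(y'+\xi')$, where $|(\xi,\xi')|\le1$, and pass to sequences. For large $M$, the pair of states entering the layer is within distance $1$ of $(y+\xi,y'+\xi')$. By Brouwer's theorem, some $(\xi,\xi')$ makes this pair exactly $(y,y')$. Those probes are distinct, and they collide.

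**Case 2: the layer cancels.** Take $w$ and $(z_h)$ from Definition 3.1. Heads with $A_h=0$ have $z_h=0$ and add the same vector to all tokens, so we ignore them.

If $z_h=0$, put $\lambda_h=\delta_0$. Otherwise, for $\tau>1$, let $\lambda_h$ be supported on $\{0,\tau z_h\}$, with weights such that its tilt by $A_hw$ gives $\tau z_h$ probability $1/\tau$. Define
$$\Phi(\xi)=\xi+\sum_hV_h\,m_{\lambda_h}(A_h\xi).$$
Then $\Phi(w)=w+\sum_hV_hz_h=0$.

Choose $0<\varepsilon<|w|$ and $\gamma>0$ so that $\langle z_h,A_h(w-\xi)\rangle\ge\gamma$ whenever $|\xi|\le\varepsilon$ and $z_h\ne0$. For such $\xi$,
$$|m_{\lambda_h}(A_h\xi)|\le\frac{\tau}{\tau-1}\,|z_h|\,e^{-\tau\gamma}.$$
Fix $\tau$ so large that $|\Phi(\xi)-\Phi(w)-\xi|<\varepsilon/3$ for $|\xi|\le\varepsilon$.

Let $\mu_R$ be given by Lemma A.4 for the heads of this layer, with $s_h=0$. Put $\Psi=G_{\delta_0}$. Define $\mu$ by moving each atom $y$ of $\mu_R$ to $\Psi^{-1}(\Psi(0)+y)$. The atoms of $\mu$ do not depend on $R$, and all but $O(e^{-R})$ of its mass is at the origin.

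By induction over the layers of $G$, each atom stays within $O(e^{-R})$ of the path it would follow in the context $\delta_0$. Indeed, the token-wise layers are Lipschitz, and every attention mean of a bounded query is within $O(e^{-R})$ of the heavy atom. The failing layer therefore receives $\mu_R$ translated by $\Psi(0)$, with its atoms moved by $O(e^{-R})$.

Translating all keys does not change softmax weights. By Lemma A.4, the layer sends $Rt+\xi$ to $\Phi(\xi)+o(1)$ plus a vector independent of $\xi$, uniformly for $|\xi|\le|w|$.

Fix a large $R$. Use the probes $G_\mu^{-1}(Rt+\xi)$ and $G_\mu^{-1}(Rt+w)$, and pass to sequences with large $M$. The difference $\Delta(\xi)$ of their states after the failing layer is continuous, and $|\Delta(\xi)-\xi|<\varepsilon$ for $|\xi|\le\varepsilon$. By Brouwer's theorem, $\Delta$ has a zero. The probes are distinct because $\varepsilon<|w|$.

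In both cases the collision persists to the output, and Lemma A.1 applies. □

*Proof of Corollary 3.3.1.* Put $B_h=V_h^{-\top}A_h$ and $y_h=V_hz_h$. A cancellation is an identity $w+\sum_hy_h=0$, with $w\ne0$, in which each nonzero $y_h$ satisfies $\langle y_h,B_hw\rangle>0$.

Suppose $B_hw$ is not a positive multiple of $B_1w$, for some $h$ and some $w\ne0$. Choose $y$ with $\langle y,B_1w\rangle>0>\langle y,B_hw\rangle$. For large $\tau$, the choice $y_1=\tau y-w$ and $y_h=-\tau y$, with all other terms zero, is a cancellation.

Otherwise every nonzero vector is an eigenvector of each $B_1^{-1}B_h$, with a positive eigenvalue. Hence $B_h=c_hB$ with $c_h>0$ and $B=B_1$. A cancellation then exists exactly when $\langle w,Bw\rangle<0$ for some $w$. The gradient formula follows from $V_h=c_h^{-1}B^{-\top}A_h^\top$. □

*Proof of Corollary 3.3.2.* A $P_0$-matrix is a square matrix whose principal minors are all nonnegative. We use two published facts.

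- A matrix $J$ is not $P_0$ if and only if some $w\ne0$ satisfies $w_h(Jw)_h<0$ for every $h$ with $w_h\ne0$ (Fiedler & Pták, 1966).
- Recognizing integer $P_0$-matrices is coNP-complete (Tseng, 2000).

Given $J\in\mathbb Z^{d\times d}$, take $V_h=e_he_h^\top$ and $A_h=e_he_h^\top J$ for $h=1,\dots,d$. In any cancellation, $(z_h)_h=-w_h$, so $\langle z_h,A_hw\rangle=-w_h(Jw)_h$. Thus $w$ shows that $J$ is not $P_0$. Conversely, any such $w$ gives a cancellation with $z_h=-w_he_h$. By Theorem 3.3, the layer has cost zero exactly when $J$ is a $P_0$-matrix. □
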